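# The matrix–vector cost of a dominant invariant subspace of a preconditioned non-Hermitian pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many preconditioned matrix–vector products are needed to compute the dominant $p$-dimensional invariant subspace of $A^{-1}B$ to angle $\varepsilon$. We assume exact arithmetic, no products with adjoints, a preconditioner with $\|I-P^{-1}A\|\le\gamma<1$, and fixed bounds on $\|A^{-1}B\|$ and on the separation of the wanted and unwanted Schur blocks. For every wanted block $K$, normal or not, the cost is governed by
$$Q=p+\mu_\varepsilon(K)\log\frac1\varepsilon+p\,\frac{\log(1/\varepsilon)}{\log(1/\gamma)},$$
where $\mu_\varepsilon(K)\in[1,p]$ is an effective multiplicity defined by the singular values of $K-zI$. For small $\varepsilon$, every adaptive randomized algorithm needs order $Q$ products in the worst case, once the dimension $n$ is at least of order $Q^2$. For $n\le1/\varepsilon$, an inexact inverse iteration with starting vectors built from earlier solves attains this order without knowing $K$, apart from a start-up factor. That factor is at most $1+\log n$, and it is bounded when $(1+\log(1/\gamma))\log(1/\varepsilon)\ge\log^2n$.

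*Keywords:* Inexact inverse iteration; Invariant subspace; Starting vector; Block Krylov matrix; Matrix–vector complexity

## 1. Introduction

A few eigenvalues of a large non-Hermitian problem $Av=\lambda Bv$ are usually found by applying a spectral transformation and computing the dominant invariant subspace of the resulting operator, which we write as $\mathcal A=A^{-1}B$. When $A$ cannot be factored, each application of $\mathcal A$ requires a preconditioned inner iteration. The cost that matters is then the total number of preconditioned matrix–vector products. In this paper, we ask how small that number can be made.

Much is known about particular methods. Inexact inverse iteration converges linearly when the inner tolerances decrease geometrically [9,12]. Tuned preconditioners keep the inner iteration counts from growing as the tolerances decrease [8,16]. Xue and Elman [21] obtain this effect for generalized problems with a two-phase strategy. Under their assumptions, a subspace of dimension $p$ is computed to accuracy $\varepsilon$ with $O(p\log(1/\varepsilon))$ products. They observe large further savings from deflation, recycling, and starting vectors formed from earlier solutions, and they explain the last effect by a first-order argument. Residual Arnoldi methods [11,13] also work with modest inner tolerances. These analyses do not tell us how much all such devices can save together.

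Related questions have been studied for exact products. For Hermitian problems, Krylov methods with small blocks are analyzed in terms of eigenvalue gaps in [3,14,17], and a lower bound for several eigenvectors of a spiked random matrix is proved in [18]. Lower bounds for one linear system appear in [2,5], and [2] treats adjoint-free methods for normal matrices with complex spectra. We know of no earlier matching bounds for a prescribed nonnormal Schur block, even with exact solves.

We obtain such bounds for adjoint-free algorithms in exact arithmetic. The norm of $\mathcal A$ and the separation of its wanted and unwanted parts are held fixed. The constants are then independent of $p$, of the wanted block $K$, of the preconditioner quality $\gamma$ and of $\varepsilon$. For small $\varepsilon$, and in the range of dimensions given in Theorem 2.2, the optimal worst-case cost has order
$$\underbrace{p+\mu_\varepsilon(K)\log(1/\varepsilon)}_{\text{cost with exact solves}}\;+\;\underbrace{p\,\frac{\log(1/\varepsilon)}{\log(1/\gamma)}}_{\text{cost of one accurate block solve}}. \tag{1.1}$$
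In this sense the outer and inner costs add. The proof has three parts.

1. *Starting vectors.* If each solve starts from the best combination of all earlier solutions, a volume estimate bounds the total inner work. The high accuracy is paid for only $p$ times.
2. *Random block Krylov matrices.* We bound their smallest singular value for an arbitrary matrix $K$, with no assumption on eigenvalue gaps within $K$ or on diagonalizability. The bound survives the errors of the inner iteration.
3. *Lower bounds.* Any adaptive algorithm generates a space of vector polynomials on which the backward shift is nilpotent. Two determinant estimates for this shift give the two parts of (1.1).

The paper is organized as follows. Section 2 defines the problem and the effective multiplicity and states the main theorem. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds. Section 5 works out examples, and Section 6 contains concluding remarks.

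## 2. The eigenvalue problem and preliminary results

This section fixes the class of pencils, the cost model and the invariant that controls the cost. Norms are Euclidean or spectral unless marked otherwise, and singular values $\sigma_j$ are in decreasing order. A standard Gaussian vector or matrix has independent complex entries with density $e^{-|z|^2}/\pi$. We write
$$\ell=\log(1/\varepsilon),\qquad g=\log(1/\gamma),$$
with $g=\infty$ when $\gamma=0$.

### 2.1. Spectral transformation and cost model

As in [21], the form $\mathcal A=A^{-1}B$ includes the shift-invert and Cayley transformations. Replacing $(A,B)$ by $(P^{-1}A,P^{-1}B)$ does not change $\mathcal A$, so we absorb the preconditioner and assume
$$\|I-A\|\le\gamma<1. \tag{2.1}$$
The case $\gamma=0$ represents exact solves, or a standard eigenvalue problem.

Fix $\beta\ge1$ and $0<\rho<1$. We call $K\in\mathbb C^{p\times p}$ *admissible* if $\|K\|\le\beta$ and $\|K^{-j}\|\le\beta$ for all $j\ge0$. For $n>p$, let $\mathcal P_n(K,\gamma)$ consist of the pencils of order $n$ that satisfy (2.1) and have a block Schur form
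$$\mathcal A=[V,\,V_\perp]\begin{bmatrix}K&K_{12}\\0&M\end{bmatrix}[V,\,V_\perp]^*,\qquad \|\mathcal A\|\le\beta,\qquad \|M^j\|\le\beta\rho^j\quad(j\ge0), \tag{2.2}$$
with $[V,V_\perp]$ unitary. Any operator with a gap in modulus after its $p$th eigenvalue satisfies these conditions after scaling, for some $\beta$ and $\rho$. The task is to return a $p$-dimensional space $\mathcal X$ with $\sin\angle(\mathcal X,\mathcal V)\le\varepsilon$, where $\mathcal V=\operatorname{range}(V)$ and $\angle$ is the largest principal angle.

An algorithm learns about the pencil only through *products*, that is, multiplications of a vector by $A$ or by $B$. The vectors and the output may be arbitrary measurable functions of earlier answers and of random choices. All other arithmetic is free. Tuning, deflation, recycling and the Jacobi–Davidson method fit this model. Our lower bounds use $P=I$, so separate access to the preconditioner would not affect them.

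### 2.2. Effective multiplicity

Define
$$\mu=\mu_\varepsilon(K)=\max_{z\in\mathbb C}\sum_{j=1}^p\min\left\{1,\ \frac1\ell\log^+\frac1{\sigma_j(K-zI)}\right\}. \tag{2.3}$$
A singular value below $\varepsilon$ counts as one, and a singular value $\varepsilon^a$ with $0<a<1$ counts as $a$.

**Proposition 2.1.** *Let $\|K\|\le\beta$ and $0<\varepsilon<1$.*

1. *$1\le\mu\le p$. As $\varepsilon\to0$, $\mu$ tends to the largest geometric multiplicity of an eigenvalue of $K$.*
2. *For all $z$ and all $\kappa\ge1$, we have $\prod_j\max\{\sigma_j(K-zI),\varepsilon^\kappa\}\ge\varepsilon^{\kappa\mu}$.*
3. *For some $\zeta$ with $|\zeta|\le\beta+1$, we have $\prod_j\max\{\sigma_j(K-\zeta I),\varepsilon\}\le(2\beta+1)^p\varepsilon^{\mu}$.*

**Proof.** The sum in (2.3) is continuous and vanishes for $|z|\ge\beta+1$. At an eigenvalue it is at least the geometric multiplicity. If the largest such multiplicity is $r<p$, then $\sigma_{p-r}(K-zI)$ is bounded away from zero, so $\mu=r+O(1/\ell)$. This proves (1).

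If $a$ is the term of (2.3) belonging to a singular value $\sigma$, then $\varepsilon^a=\min\{1,\max\{\sigma,\varepsilon\}\}$. Hence $\max\{\sigma,\varepsilon^\kappa\}\ge\varepsilon^{\kappa a}$, which gives (2). At a maximizer $\zeta$, every singular value is at most $2\beta+1$. Hence $\max\{\sigma,\varepsilon\}\le(2\beta+1)\varepsilon^a$, which gives (3). □

### 2.3. The main theorem

Put $Q=p+\mu\ell+p\ell/g$. The letters $c$ and $C$ denote positive constants that depend at most on $\beta$ and $\rho$ and may change between occurrences.

**Theorem 2.2.** *There is $\varepsilon_0=\varepsilon_0(\beta,\rho)>0$ such that the following hold for every $p$, every admissible $K$, every $\gamma\in[0,1)$ and every $0<\varepsilon\le\varepsilon_0$.*

*(a) Let $p<n\le1/\varepsilon$. There is an algorithm, not using $K$, whose output is correct on every pencil in $\mathcal P_n(K,\gamma)$. On each such pencil, with probability at least $0.9$, it stops after at most*
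$$CQ\left(1+\frac{\log^2n}{(1+g)\,\ell}\right) \tag{2.4}$$
*products.*

*(b) Let $n\ge CQ^2$. Suppose an algorithm uses at most $t$ products and succeeds with probability at least $1/2$ on every pencil in $\mathcal P_n(K,\gamma)$. Then $t\ge cQ$, even if the algorithm is given $K$.*

The optimal cost therefore has order $Q$ whenever $CQ^2\le n\le1/\varepsilon$ and $\log^2n\le(1+g)\ell$. For fixed $p$ and $\gamma$, this range of $n$ is nonempty for all small $\varepsilon$. The last condition is automatic if $\gamma\le1/n$, and in particular for exact solves.

## 3. Analysis of inexact inverse iteration with stored solutions

In this section we prove Theorem 2.2(a). We assume $\gamma\le1/2$ until the end of Section 3.4, so that $\|A\|\le2$ and $\|A^{-1}\|\le2$.

### 3.1. The algorithm

Set
$$\theta=\frac{1+\rho}2,\qquad N=\left\lceil\frac{8\ell}{\log(1/\theta)}\right\rceil,\qquad\eta=c_0n^{-5},$$
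where $c_0=c_0(\beta,\rho)\le(1-\theta)/2$ is chosen in Section 3.4. Note that $N\ge6\ell$ and $\theta^N\le\varepsilon^8$.

**Algorithm 1.** Restarted inexact inverse iteration with stored solutions.

Start with an empty matrix $X$, the space $\mathcal U=\{0\}$ and $\Delta=0$. Repeat the following *run*.

1. Draw a standard Gaussian vector $x_0\in\mathbb C^n$.
2. For $k=0,\dots,2N-2$:
   - (a) Choose $y\in\mathcal U$ to minimize $\|Bx_k-Ay\|$.
   - (b) Repeat $y\leftarrow y+(Bx_k-Ay)$ until $\|Bx_k-Ay\|\le\eta\theta^k$.
   - (c) Set $x_{k+1}=y$, add $y$ to $\mathcal U$, and store $Ay$.
3. Append the columns $(4\beta)^{-j}x_{N+j}$, $0\le j<N$, to $X$. Add $2\beta\theta^N(\|x_0\|+1)$ to $\Delta$.
4. If $\sigma_p(X)\ge\Delta/\varepsilon$, return the span of the $p$ leading left singular vectors of $X$.

Here $\sigma_p(X)=0$ if $X$ has fewer than $p$ columns. Step 2(a) is Fischer's projection [6]. It is the analogue, with complete history, of the starting vector in [21, Section 4.2]. No block size is chosen, since Step 4 decides how many runs are needed.

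**Lemma 3.1.** *In every run,*
$$\|x_k\|\le\beta^k(\|x_0\|+1),\qquad\|V_\perp^*x_k\|\le\beta\left(\rho^k\|x_0\|+\frac{2\eta\theta^k}{\theta-\rho}\right)\le\beta\theta^k(\|x_0\|+1). \tag{3.1}$$
*Any space $\mathcal X$ returned by Algorithm 1 satisfies $\sin\angle(\mathcal X,\mathcal V)\le\varepsilon$.*

**Proof.** We have
$$x_{k+1}=\mathcal Ax_k+e_k,\qquad\|e_k\|\le2\eta\theta^k. \tag{3.2}$$
Summing this recurrence gives (3.1), because $V_\perp^*\mathcal A=MV_\perp^*$ and $2\eta\le1-\theta=\theta-\rho$. Summing (3.1) over the columns of $X$ gives $\|V_\perp^*X\|\le\Delta$. A unit vector of $\mathcal X$ has the form $Xv$ with $\|v\|\le1/\sigma_p(X)$. Its distance from $\mathcal V$ is thus at most $\Delta/\sigma_p(X)\le\varepsilon$. □

### 3.2. Total cost of the inner iterations

Number the solves of all runs consecutively. For solve $i$, let $d_i$ be the residual norm after Step 2(a), let $\eta_i$ be the tolerance, and let $y_i$ be the accepted solution. Each repetition of Step 2(b) takes one product and multiplies the residual by $I-A$. Solve $i$ therefore takes at most
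$$2+g^{-1}\log^+(d_i/\eta_i) \tag{3.3}$$
products.

**Lemma 3.2.** *Suppose that $Ay_i/\eta_i=u_i+u_i'$ for $i=1,\dots,m$, where $u_i\in A\mathcal V$, $\|u_i\|\le R$, $R\ge1$ and $\|u_i'\|\le r_i$. Then*
$$\sum_{i=1}^m\log^+\frac{d_i}{\eta_i}\le p\log R+\sum_{i=1}^m\log(2+2r_i).$$

**Proof.** Let $\mathcal I=\{i:d_i>2\eta_i\}$. For $i\in\mathcal I$, the distance from $Ay_i/\eta_i$ to the span of the earlier $Ay_j$ is at least $d_i/\eta_i-1\ge d_i/(2\eta_i)$. So the volume of the vectors $Ay_i/\eta_i$, $i\in\mathcal I$, meaning the square root of their Gram determinant, is at least $\prod_{\mathcal I}d_i/(2\eta_i)$.

Now apply the map that multiplies by $1/R$ on $A\mathcal V$ and is the identity on its orthogonal complement. It reduces volumes of any dimension by a factor of at most $R^p$, and the image of $Ay_i/\eta_i$ has norm at most $1+r_i$. Hadamard's inequality gives
$$\prod_{\mathcal I}\frac{d_i}{2\eta_i}\le R^p\prod_{\mathcal I}(1+r_i).$$
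Each index outside $\mathcal I$ contributes at most $\log2$. □

### 3.3. Random block Krylov matrices

To bound the number of runs, put $T=K/(4\beta)$, so that $\|T\|\le1/4$, and define
$$\mathcal K(G)=[G,\ TG,\ \dots,\ T^{N-1}G],\qquad G\in\mathbb C^{p\times b}.$$
We need a lower bound on $\sigma_p(\mathcal K(G))$ for random $G$. Such bounds are known for Hermitian matrices with eigenvalue gaps [3,15]. Our argument needs two lemmas. The first is an interior form of the corona theorem, proved by Hörmander's construction [10].

**Lemma 3.3.** *Let $f=(f_\alpha)$ be a finite or countable family of functions analytic in the unit disk, with $0<\delta\le\|f(z)\|\le2$ for $|z|\le3/4$. If $\|T\|\le1/4$, then $\sum_\alpha f_\alpha(T)f_\alpha(T)^*\succeq c\,\delta^6I$, with an absolute constant $c$.*

**Proof.** By compactness, a finite subfamily satisfies the hypothesis with $\delta/2$. We may therefore assume that the family is finite. On $|z|\le1/2$, Cauchy's estimate gives $\|f'\|\le8$. Put
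$$\varphi_\alpha=\frac{\overline{f_\alpha}}{\|f\|^2},\qquad\psi_{\alpha\alpha'}=\varphi_\alpha\bar\partial\varphi_{\alpha'}-\varphi_{\alpha'}\bar\partial\varphi_\alpha=\frac{\overline{f_\alpha f_{\alpha'}'-f_{\alpha'}f_\alpha'}}{\|f\|^4}.$$
Then $f^{\mathsf T}\varphi=1$ and $\|\psi\|\le16\delta^{-3}$. The matrix function
$$u(z)=\frac1\pi\int_{|w|<1/2}\frac{\psi(w)}{z-w}\,d\operatorname{area}(w)$$
is antisymmetric, has norm $O(\delta^{-3})$, and satisfies $\bar\partial u=\psi$ in $|z|<1/2$.

Let $a=\varphi+uf$. Antisymmetry gives $f^{\mathsf T}a=1$. Since $f^{\mathsf T}\bar\partial\varphi=0$, we have $\psi f=-\bar\partial\varphi$, so $a$ is analytic in $|z|<1/2$. Its $j$th Taylor coefficient has norm $O(2^j\delta^{-3})$. The block column with entries $a_\alpha(T)$ therefore has norm $O(\delta^{-3})$. It is a right inverse of the block row with entries $f_\alpha(T)$, and the claim follows. □

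The second lemma handles the inner errors, which depend on the random vectors. It estimates derivative ratios of the kind used by Smale [19].

**Lemma 3.4.** *Let $F\not\equiv0$ be a vector-valued polynomial of degree at most $p$ on $\mathbb C^D$, and let $x$ be standard Gaussian. With probability at least $0.99$,*
$$\|F(x+v)-F(x)\|\le\tfrac12\|F(x)\|\qquad\text{for all }\|v\|\le\frac1{7200\,Dp^2}.$$

**Proof.** For a standard Gaussian scalar $z$ and any fixed $w$, we have $\mathbb E|z-w|^{-1}\le3$. Hence $\mathbb E|q'(z)/q(z)|\le3p$ for every nonzero scalar polynomial $q$ of degree at most $p$.

Let $\xi$ be a standard Gaussian vector. For fixed vectors $y\ne0$ and $y'$, each of the events $|\xi^*y'|\ge\|y'\|/2$ and $|\xi^*y|\le2\|y\|$ has probability at least $3/4$. So $\mathbb E\,|\xi^*y'|/|\xi^*y|\ge\|y'\|/(8\|y\|)$. Applying the scalar bound to $\xi^*q$ gives $\mathbb E\,\|q'(z)\|/\|q(z)\|\le24p$ for vector-valued $q$.

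Let $\nabla^kF$ be the array of all partial derivatives of order $k$. Treating one variable at a time, we obtain
$$\mathbb E\,\frac{\|\nabla^{k+1}F(x)\|}{\|\nabla^kF(x)\|}\le24Dp\qquad\text{whenever }\nabla^kF\not\equiv0.$$
With probability at least $0.99$, all these ratios for $k<p$ are at most $\Lambda=2400Dp^2$. Taylor's formula then gives $\|F(x+v)-F(x)\|\le(e^{\Lambda\|v\|}-1)\|F(x)\|$, and $e^{1/3}-1<1/2$. □

**Theorem 3.5.** *Let $\varepsilon$ be below a sufficiently small absolute constant. Let $K$ be any $p\times p$ matrix with $\|K\|\le\beta$, and suppose that*
$$p\le\varepsilon^{-1},\qquad N\ge6\ell,\qquad9\mu+\frac{p\log(8\beta)}\ell\le b\le\varepsilon^{-2}.$$
*Let $G=HG_0$, where $G_0\in\mathbb C^{p\times b}$ is standard Gaussian and $H$ is a fixed Hermitian matrix with $I\preceq H\preceq\varepsilon^{-1}I$. Then, with probability at least $0.96$,*
$$\sigma_p(\mathcal K(\widehat G))\ge\varepsilon^5\qquad\text{for all }\widehat G\text{ with }\|\widehat G-G\|_F\le\frac1{7200\,p^3b}.$$

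The idea is a quantitative form of an observation of Flanders [7]: at a generic point of a linear family of matrices, every derivative maps the kernel into the range. We show that the kernel is rich enough to force the range to be the whole space.

**Proof.** Let $H^2(\mathbb C^k)$ be the space of power series $h=\sum_jh_jz^j$ with $\|h\|^2=\sum_j\|h_j\|^2<\infty$. Put $\tau=\varepsilon^6$ and define
$$\mathcal C:H^2(\mathbb C^b)\oplus H^2(\mathbb C^p)\to\mathbb C^p,\qquad\mathcal C(h,u)=\sum_{j\ge0}T^j(Gh_j+\tau u_j).$$
The matrix $\Gamma=\mathcal C\mathcal C^*\succeq\tau^2I$ satisfies
$$\Gamma-T\Gamma T^*=GG^*+\tau^2I. \tag{3.4}$$
The orthogonal projector onto $\ker\mathcal C$ is $\Pi=I-\mathcal C^*\Gamma^{-1}\mathcal C$. Choose an orthonormal basis of this kernel, and let $(f_\alpha)$ list the $b$ scalar components of $h$ for all basis elements $(h,u)$.

With probability at least $0.99$ we have $\|G_0\|_F^2\le100pb$, and then
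$$\|\Gamma\|\le\tfrac{16}{15}(\|G\|^2+\tau^2)\le\varepsilon^{-6}. \tag{3.5}$$

*Step 1: the functions $f_\alpha$ are not all small at one point.* Let $|z|\le3/4$ and $E_z(h,u)=h(z)$. Then $\sum_\alpha|f_\alpha(z)|^2$ is the trace of the positive semidefinite matrix
$$\Xi=E_z\Pi E_z^*=\frac{I_b}{1-|z|^2}-G^*(I-zT^*)^{-1}\Gamma^{-1}(I-\bar zT)^{-1}G.$$
By (3.4),
$$(I-\bar zT)\Gamma(I-zT^*)-(1-|z|^2)GG^*=(T-zI)\Gamma(T-zI)^*+(1-|z|^2)\tau^2I.$$
For a square matrix $D$ and a scalar $a$, we have
$$\det(D\Gamma D^*+aI)=\det\Gamma\,\det(D^*D+a\Gamma^{-1}). \tag{3.6}$$
These identities and Sylvester's determinant identity give
$$\det\big((1-|z|^2)\Xi\big)=\frac{\det\big((T-zI)^*(T-zI)+(1-|z|^2)\tau^2\Gamma^{-1}\big)}{|\det(I-\bar zT)|^2}.$$
The denominator is at most $4^p$. Under (3.5), $(1-|z|^2)\tau^2\Gamma^{-1}\succeq(4\beta)^{-2}\varepsilon^{18}I$. By Proposition 2.1(2) with $\kappa=9$, the quotient is at least $(8\beta)^{-2p}\varepsilon^{18\mu}\ge\varepsilon^{2b}$. The arithmetic–geometric mean inequality now yields
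$$b\varepsilon^2\le\sum_\alpha|f_\alpha(z)|^2\le\tfrac{16}7b.$$
Lemma 3.3, applied to $f/\sqrt b$, shows that under (3.5)
$$\sum_\alpha f_\alpha(T)f_\alpha(T)^*\succeq c\,b\,\varepsilon^6I. \tag{3.7}$$

*Step 2: Gaussian integration by parts.* Regard $\phi=\log\det\Gamma$ as a function of $G_0$. Let $\partial$ be the complex derivative with respect to the entry $(k,i)$ of $G_0$. Since $\mathcal C$ is affine in $G_0$,
$$\partial\phi=\operatorname{tr}\big(\Gamma^{-1}(\partial\mathcal C)\mathcal C^*\big),\qquad\bar\partial\partial\phi=\big\|\Gamma^{-1/2}(\partial\mathcal C)\Pi\big\|_F^2.$$
The vector $(\partial\mathcal C)(h,u)$ is the $k$th column of $h^{(i)}(T)H$, where $h^{(i)}$ is the $i$th component of $h$. Summing over all entries gives
$$\sum_{k,i}\bar\partial\partial\phi=\sum_\alpha\|\Gamma^{-1/2}f_\alpha(T)H\|_F^2\ge\operatorname{tr}\Big(\Gamma^{-1}\sum_\alpha f_\alpha(T)f_\alpha(T)^*\Big). \tag{3.8}$$
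The derivatives of $\phi$ grow at most polynomially, because $\Gamma\succeq\tau^2I$. Integration by parts therefore gives
$$\mathbb E\sum_{k,i}\bar\partial\partial\phi=\mathbb E\sum_{k,i}(G_0)_{ki}\,\partial\phi=\mathbb E\operatorname{tr}\Big(\Gamma^{-1}\sum_{j\ge0}T^jGG^*T^{*j}\Big)\le p.$$
So the nonnegative left side of (3.8) is at most $100p$ with probability at least $0.99$.

*Step 3: removal of the regularization.* With probability at least $0.98$, (3.7) and (3.8) give $cb\varepsilon^6\operatorname{tr}\Gamma^{-1}\le100p$. For small $\varepsilon$, this implies $\Gamma\succeq3\varepsilon^8I$. On the same event,
$$\|\Gamma-\mathcal K(G)\mathcal K(G)^*\|\le2\tau^2+16^{-N}\|\Gamma\|\le2\varepsilon^8.$$
Hence $\sigma_p(\mathcal K(G))\ge\varepsilon^4$.

*Step 4: perturbation of $G$.* Let $F_k(G_0)$ be the vector of all minors of order $k$ of $\mathcal K(HG_0)$, with $F_0=1$. By Step 3, neither $F_p$ nor $F_{p-1}$ vanishes identically. The Cauchy–Binet formula gives
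$$\frac{\|F_{p-1}\|^2}{\|F_p\|^2}=\sum_{j=1}^p\sigma_j(\mathcal K)^{-2}.$$
Apply Lemma 3.4 to both polynomials, with $D=pb$ and $v=H^{-1}(\widehat G-G)$. Outside a further event of probability $0.02$, every permitted $\widehat G$ satisfies $\sigma_p(\mathcal K(\widehat G))^{-1}\le3\sqrt p\,\varepsilon^{-4}\le\varepsilon^{-5}$. □

### 3.4. Proof of Theorem 2.2(a)

Correctness was shown in Lemma 3.1. Let $b=\lceil9\mu+p\log(8\beta)/\ell\rceil$. Since $1\le\mu\le p$,
$$b\le Cp,\qquad b\ell\,(1+1/g)\le CQ. \tag{3.9}$$
For the analysis, we let the algorithm complete $b$ runs even if it could stop earlier. With probability at least $0.99$, the squared norms of the $b$ initial vectors sum to at most $100bn$. We assume this below.

*The number of runs.* Define
$$W^*=V^*+\sum_{j\ge0}K^{-j-1}K_{12}M^jV_\perp^*.$$
Then $W^*\mathcal A=KW^*$, $W^*W\succeq I$ and $\|W\|\le C$. Let $G$ and $\widehat G$ have one column for each run, namely $W^*x_0$ and $K^{-N}W^*x_N$, respectively. The matrix $G$ has the distribution in Theorem 3.5, with $H=(W^*W)^{1/2}$. By (3.2),
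$$K^{-N}W^*x_N-W^*x_0=\sum_{k<N}K^{-k-1}W^*e_k.$$
Thus $\|\widehat G-G\|_F\le C\sqrt b\,\eta$. Since $p^3b^{3/2}\le Cn^5$, this is at most $1/(7200p^3b)$ for a suitable $c_0$. With total probability at least $0.95$, we therefore have $\sigma_p(\mathcal K(\widehat G))\ge\varepsilon^5$.

Using (3.2) again, we find $\|W^*x_{N+j}-K^jW^*x_N\|\le Cj\beta^j\theta^N$. Up to the order of its columns, $W^*X$ thus differs from $K^N\mathcal K(\widehat G)$ by at most $C\sqrt b\,\theta^N$ in norm. Since $\|K^{-N}\|\le\beta$ and $b\le Cn\le C/\varepsilon$,
$$\sigma_p(X)\ge c\varepsilon^5-C\varepsilon^{15/2},\qquad\Delta/\varepsilon\le Cb\sqrt n\,\varepsilon^7\le C\varepsilon^{11/2}.$$
For small $\varepsilon$, the test in Step 4 is passed.

*The number of products.* Apply Lemma 3.2, splitting each $x_{k+1}$ into $VV^*x_{k+1}$ and $V_\perp V_\perp^*x_{k+1}$. We have $\|x_0\|\le Cn$ and $\log n\le\ell$. By (3.1), we may take $\log R\le C\ell$ and, at step $k$ of any run,
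$$r_k=C\big(1+n^6(\rho/\theta)^k\big).$$
The second term in parentheses exceeds one for only $O(\log n)$ steps. So each run contributes at most $C(\ell+\log^2n)$ to $\sum\log(2+2r_k)$. By (3.3), the total number of products is at most
$$Cb\ell+\frac Cg\big(p\ell+b\ell+b\log^2n\big).$$
Together with (3.9), this gives (2.4).

*The case $1/2<\gamma<1$.* Let $q=\lceil(\log2)/g\rceil\le2/g$, and multiply the pencil on the left by $\sum_{j<q}(I-A)^j$. The new pencil has the same operator $\mathcal A$ and satisfies (2.1) with $1/2$. Each of its products takes $q$ original products. The total is at most $Cqp\ell(1+\log^2n/\ell)$, which again gives (2.4). □

**Remark 3.1.** If every solve started from zero, (3.3) would give a total of order $b\ell+b\ell^2/g$. The stored solutions remove this second factor of $\ell$. Similar determinant arguments are used in sequential least squares; see [1].

## 4. Lower bounds for arbitrary algorithms

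In this section we prove Theorem 2.2(b). We may assume $t\le Q$ and $\varepsilon\le1/16$. The hard pencils have the form $(UA_0U^*,UB_0U^*)$, where $U$ is a Haar-distributed unitary matrix. The class $\mathcal P_n(K,\gamma)$ is invariant under this conjugation.

### 4.1. From algorithms to vector polynomials

Random rotations are a standard way to restrict an adaptive algorithm to Krylov information [2,4,5]. We use a version that also records the dimension of the polynomial space. Let $Sf=(f-f(0))/z$ be the backward shift. It is a contraction in the norm $\|f\|^2=\sum_j\|f_j\|^2$, and it is nilpotent on polynomials of bounded degree.

**Lemma 4.1.** *Fix $Z\in\mathbb C^{n\times n}$ and a possibly empty matrix $Y$ with $n$ rows. Suppose each of $A_0$ and $B_0$ is a linear combination of $I$ and $Z$, plus a matrix whose range lies in that of $Y$. Let an algorithm use $t$ products with the rotated pencil and return $\mathcal X$.*

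*On an enlarged probability space there are a standard Gaussian matrix $G\in\mathbb C^{n\times(t+p)}$ and a space $\mathcal Y$ of vector polynomials of degree at most $t$ with the following properties.*

1. *$\mathcal Y$ contains the constants as a subspace of codimension at most $t$, and $S\mathcal Y\subseteq\mathcal Y$.*
2. *Every vector in $U^*\mathcal X$ has the form $x(f)=\sum_jZ^j[Y,\,G]f_j$ for some $f\in\mathcal Y$.*

**Proof.** Condition on the algorithm's random choices. Let $u_1,\dots,u_{t+p}$ be its $t$ query vectors followed by a basis of its output. Put $v_k=U^*u_k$, and write the $k$th answer as $Uw_k$.

Reveal $U$ only as needed. Before step $k$, its restriction to the span $\mathcal S$ of the earlier $v_i$ and $w_i$ is known. Conditionally, its restriction to $\mathcal S^\perp$ is a Haar isometry onto $(U\mathcal S)^\perp$. By unitary invariance, this remains true after revealing $Ux$ or $U^*x$ for any already determined vector $x$.

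If $u_k\in U\mathcal S$, let the $k$th column of $G$ be a fresh Gaussian vector. Otherwise, the component of $v_k$ in $\mathcal S^\perp$ has a uniformly distributed direction. Give this direction an independent length, distributed as the norm of a standard Gaussian vector in $\mathcal S^\perp$, and add an independent standard Gaussian vector in $\mathcal S$. Take the result as the $k$th column of $G$. In both cases the column is standard Gaussian conditionally on the past. Then reveal $Uw_k$ if $k\le t$.

By induction, $v_k$ lies in the span of the columns of $G$ and the earlier $w_i$. Start $\mathcal Y$ with the constants. At query $k$, write $v_k=x(f)$ with $f$ in the current space, and adjoin $zf$. The enlarged space represents $w_k$. It is invariant under $S$, because $S(zf)=f$. □

Both hard pencils use the same unitary matrix. Let
$$\nu=\lfloor Q\rfloor+1,\qquad m=\lceil C_1Q\rceil,\qquad\omega=e^{2\pi i/\nu},\qquad\Omega=\operatorname{diag}(I_m,\omega I_m,\dots,\omega^{\nu-1}I_m),$$
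where $C_1$ is a large absolute constant. The hypothesis $n\ge CQ^2$ ensures that $n\ge p+\nu m$.

We use the following estimate [20, Corollary 5.35]. For a real $m\times k$ matrix with independent standard normal entries and $m\ge k$, all singular values lie within $\sqrt k+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. Placing real and imaginary parts side by side gives the complex case, with $2k$ in place of $k$.

Let $G_0,\dots,G_{\nu-1}$ be the row blocks of $G$ belonging to $\Omega$. For large $C_1$, the following event has probability at least $3/4$:

> Every $G_i$ satisfies $\|G_i^*G_i/m-I\|\le1/4$. The first $p$ rows of $G$, and the first $p$ rows of each $G_i$, form matrices of norm at most $\sqrt m/4$.

In our applications, $Y$ is either empty or has all its blocks equal to $Y_i=\sqrt m\,[I_p,\,0]^{\mathsf T}$. On the event above, the smallest singular value of $[Y_i,G_i]$ is at least $\sqrt m/2$. The $i$th block of $x(f)$ is $[Y_i,G_i]f(\omega^i)$. By the discrete Parseval identity, the part $x_\Omega(f)$ of $x(f)$ belonging to $\Omega$ satisfies
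$$\|x_\Omega(f)\|\ge\tfrac12\sqrt{m\nu}\,\|f\|\qquad\text{for all }f\text{ with }\deg f<\nu. \tag{4.1}$$
An algorithm that succeeds with probability at least $1/2$ succeeds on some outcome in this event. Each proof below fixes such an outcome.

### 4.2. Cost of the outer iteration

**Theorem 4.2.** *Under the hypotheses of Theorem 2.2(b), with $t\le Q$, we have $t\ge p$ and*
$$t\log\left(1+\frac{\beta+1}\rho\right)\ge\mu\ell-p\log\frac{3(2\beta+1)}\rho. \tag{4.2}$$

**Proof.** Take $A_0=I$ and $B_0=K\oplus\rho\Omega\oplus0$. Apply Lemma 4.1 with $Z=B_0/\rho$ and empty $Y$. Let $G_*$ consist of the first $p$ rows of $G$, multiplied by $2/\sqrt{m\nu}$, so that $\|G_*\|\le1$. With the same scaling, the wanted part of $x(f)$ is
$$\mathcal Tf=\sum_j(K/\rho)^jG_*f_j,\qquad\mathcal T:\mathcal Y\to\mathbb C^p.$$
The output makes an angle with $\mathcal V$ whose tangent is at most $2\varepsilon$. By (4.1), there is thus a $p$-dimensional subspace of $\mathcal Y$ on which
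$$\|f\|\le2\varepsilon\|\mathcal Tf\|. \tag{4.3}$$
No nonzero constant satisfies (4.3), and so $t\ge p$. The inequality also gives $\Gamma:=\mathcal T\mathcal T^*\succeq(2\varepsilon)^{-2}I$.

Take $\zeta$ from Proposition 2.1(3), and consider $\Lambda=I-(\zeta/\rho)S$ on $\mathcal Y$. Since $S$ is nilpotent, $\det\Lambda=1$. Since $\Lambda$ fixes the constants, at most $t$ of its singular values exceed one, and none exceeds $1+|\zeta|/\rho$. The product of its $p$ smallest singular values is therefore at least $(1+|\zeta|/\rho)^{-t}$. By interlacing,
$$\det(\mathcal T\Lambda\Lambda^*\mathcal T^*)\ge(1+|\zeta|/\rho)^{-2t}\det\Gamma. \tag{4.4}$$

For a bound in the other direction, put $D=(K-\zeta I)/\rho$. Then $\mathcal T\Lambda f=G_*f(0)+D\mathcal TSf$. The second term vanishes on the constants, and the first vanishes on their orthogonal complement. Hence $\mathcal T\Lambda\Lambda^*\mathcal T^*\preceq I+D\Gamma D^*$. By (3.6) and Proposition 2.1(3),
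$$\frac{\det(\mathcal T\Lambda\Lambda^*\mathcal T^*)}{\det\Gamma}\le\det(D^*D+\Gamma^{-1})\le\prod_j\left(\frac{\sigma_j(K-\zeta I)^2}{\rho^2}+4\varepsilon^2\right)\le\left(\frac{3(2\beta+1)}\rho\right)^{2p}\varepsilon^{2\mu}.$$
Comparison with (4.4) proves (4.2). □

### 4.3. Cost of the inner iteration

The next bound does not depend on $K$. It holds although the unwanted block of the hard operator is zero.

**Theorem 4.3.** *Under the hypotheses of Theorem 2.2(b), with $t\le Q$ and $\gamma>0$,*
$$t+p\ge p\,\frac{\log(1/(4\varepsilon))}{\log(1/\gamma)}. \tag{4.5}$$

**Proof.** Let $Z=\Omega\oplus0$ and $A_0=I-\gamma Z$. Let $Y$ have the blocks $Y_i$ given in Section 4.1, with zeros in the remaining rows. Choose an orthonormal basis $V$ of $\operatorname{range}(A_0^{-1}Y)$, and set $B_0=A_0VKV^*$. Then $A_0^{-1}B_0=VKV^*$, so the pencil belongs to $\mathcal P_n(K,\gamma)$. Since $B_0$ and $Y$ have the same range, Lemma 4.1 applies.

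Define
$$k(z)=\frac1{1-\gamma z},\qquad k_\nu(z)=\sum_{j<\nu}\gamma^jz^j.$$
We have $(1-\gamma\omega^i)k_\nu(\omega^i)=1-\gamma^\nu$. The wanted subspace therefore consists of the vectors $x(k_\nu a)$, where $a$ is supported on the $p$ coordinates belonging to $Y$. Such a vector has norm $\sqrt{m\nu}\,\|k_\nu a\|$.

Project $x(k_\nu a)$ orthogonally onto $U^*\mathcal X$, and write the result as $x(f_a)$, with $f_a\in\mathcal Y$ linear in $a$. Success and (4.1) give $\|f_a-k_\nu a\|\le2\varepsilon\|k_\nu a\|$. Since $\nu\ge\ell/g$, we also have $\|k-k_\nu\|=\gamma^\nu\|k\|\le\varepsilon\|k\|$. Thus
$$\|f_a-ka\|\le3\varepsilon\|ka\|. \tag{4.6}$$
In particular, the polynomials $f_a$ form a space $\mathcal F$ of dimension $p$.

The operator $\Phi=(\gamma I-S)(I-\gamma S)^{-1}$ is a contraction on $H^2$, because
$$\|(I-\gamma S)h\|^2-\|(\gamma I-S)h\|^2=(1-\gamma^2)(\|h\|^2-\|Sh\|^2)\ge0.$$
It annihilates $ka$, since $S(ka)=\gamma ka$. By (4.6),
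$$\|\Phi f\|\le\frac{3\varepsilon}{1-3\varepsilon}\|f\|\le4\varepsilon\|f\|\qquad(f\in\mathcal F).$$

The space $\mathcal Z=\mathcal F+S\mathcal Y$ has dimension at most $p+t$ and is invariant under $S$. On $\mathcal Z$, every eigenvalue of $\Phi$ equals $\gamma$. All its singular values are at most one, and at least $p$ of them are at most $4\varepsilon$. Consequently,
$$\gamma^{t+p}\le|\det(\Phi|_{\mathcal Z})|\le(4\varepsilon)^p,$$
which is (4.5). □

**Proof of Theorem 2.2(b).** Theorem 4.2 gives $p\le t$ and then $\mu\ell\le Ct$. If $\gamma>0$, Theorem 4.3 and $\varepsilon\le1/16$ give $p\ell/g\le2(t+p)\le4t$. Adding these bounds yields $Q\le Ct$. □

## 5. Examples

In this section we evaluate $Q$ for several blocks. All statements about optimal cost refer to the range in which the two parts of Theorem 2.2 match.

Let $J$ be the nilpotent lower shift of order $p$, and let $J_c$ be the cyclic lower shift. Consider $K=2I+\delta J$ or $K=2I+\delta J_c$, with $\varepsilon\le\delta\le1$. Both are admissible with $\beta=3$, and both satisfy
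$$\ell+(p-1)\log\frac1{2\delta}\le\mu\ell\le\ell+(p-1)\log\frac7\delta. \tag{5.1}$$
For the first inequality, take $z$ to be an eigenvalue. One singular value of $K-zI$ is then zero, and the others are at most $2\delta$. For the second, it suffices to consider $|z|\le4$. All singular values are then at most $7$. Deleting the first row and last column leaves a minor equal to $\delta^{p-1}$, so the product of the largest $p-1$ singular values is at least $\delta^{p-1}$.

Table 1 follows from (2.3) and (5.1).

**Table 1.** Order of $Q$. In the last two rows, each summand has order $p/2$.

| Wanted block $K$ | Order of $Q$ |
|---|---|
| $2I$ | $p\ell+p\ell/g$ |
| $2I+\delta J$ or $2I+\delta J_c$ | $p+\ell+p\log(1/\delta)+p\ell/g$ |
| $2I+J$ | $p+\ell+p\ell/g$ |
| $(2I+J)\oplus(2I+J)$ | $p+\ell+p\ell/g$ |
| $(2I+J)\oplus2I$ | $p\ell+p\ell/g$ |

The usual spectral data of $K$ do not determine the cost. The blocks $2I+\delta J$ all have the same Jordan form, yet their costs with exact solves range from $p+\ell$ to $p\ell$. The last two blocks in the table even have identical pseudospectra, because $\sigma_{\min}(J-zI)\le|z|$. A strongly defective eigenvalue is among the cheapest cases.

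The formula also shows when inexact subspace iteration can be improved.

1. If $\gamma$ stays in a compact subset of $(0,1)$, then $Q$ has order $p\ell$ for every $K$. A bounded number of block inner iterations per outer step, as obtained in [16,21], is then optimal in order. In the worst case, deflation, recycling and starting vectors can improve only the constant.
2. As $\gamma$ decreases, the cost falls in proportion to $1/g$ until $g$ reaches the order of $p/(\mu+p/\ell)$. Beyond that point, inexact solves cost only a constant factor more than exact ones.
3. If $K$ is nonderogatory and $\varepsilon$ is small enough, the threshold is $g$ of order $p$. Algorithm 1 then uses $O(\ell)$ products, a factor of order $p$ below the bound for subspace iteration.

## 6. Conclusion

For fixed norm and separation bounds, and in the range stated after Theorem 2.2, we have determined the order of the number of adjoint-free products needed to compute a dominant invariant subspace. It is the cost with exact solves plus the cost of one accurate block solve. The first part is governed by the effective multiplicity (2.3). Single-vector inverse iteration with random restarts and stored solutions attains the sum without knowing the Schur block.

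The analysis has limits. We have not determined the sharp dependence on $\beta$ and $\rho$, nor whether the start-up factor in (2.4) can be removed. The lower bounds do not cover products with $A^*$ or $B^*$. Algorithm 1 stores all its solutions and uses unnormalized iterates, so a limited-memory or finite-precision version would need a separate analysis.
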